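\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\affcl}{\mbox{\rm aff-cl}}
\newcommand{\prt}{\mathit{part}}
\newcommand{\eop}{\hspace*{\fill}$\Box$\medskip}

\begin{document}
\sloppy

\title{On Chase Termination in the T-Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{[A Simpler Proof, with Three Corrections to the Definitions]}
\institute{}
\maketitle

\begin{abstract}
We revisit the $T$-hierarchy of chase termination conditions due to Meier,
Schmidt and Lausen. Their main theorem says that, for a fixed set of
constraints in a level $T[k]$, every chase sequence has length polynomial in
the number of values in the input. We give an elementary, self-contained proof.
A single induction, concerned only with finite sequences, yields termination
and the polynomial bound together. The printed definition of the hierarchy
needs three small corrections, and we show that the theorem is false if any one
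of them is omitted. For the corrected definition we prove the entire statement:
for all $k\geq 2$, for tuple and equality generating dependencies with
constants, and for every order of standard chase steps.
\end{abstract}

\section{Introduction}

The chase repairs the constraint violations of a database instance one at a
time. It underlies implication testing~\cite{bv}, data exchange~\cite{fkmp} and
query answering under constraints~\cite{cgk}. Unfortunately, one repair may
cause the next violation. Take the constraint
$\mathit{Emp}(x)\rightarrow\exists y\,\mathit{Boss}(x,y),\mathit{Emp}(y)$ and
the instance $\{\mathit{Emp}(a)\}$. The chase invents a null value as the boss
of $a$, then another as the boss of that null, and so on forever.

Since termination is undecidable~\cite{dnr}, one looks for sufficient
conditions. Weak acyclicity~\cite{fkmp} restricts the flow of values between
positions. Stratification~\cite{dnr} tests weak acyclicity only on groups of
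constraints that can trigger each other cyclically. Meier, Schmidt and
Lausen~\cite{msl} refined both ingredients. They relax weak acyclicity to
{\it safety}, and they decompose the constraint set recursively along a graph,
the {\it $k$-restriction system}, which records chains of $k$ steps that pass
on a null. The resulting classes $T[2]\subseteq T[3]\subseteq\dots$ form the
{\it $T$-hierarchy}; see~\cite{go} for a comparison with other conditions.
Their main result~\cite[Theorem~7]{msl} is a polynomial bound on all chase
sequences for each constraint set in the hierarchy.

The argument in~\cite{msl} has three parts. A counting proof handles safe sets.
A lemma extracts from an infinite chase sequence an infinite sequence for a
single component. Finally, as termination alone gives no polynomial bound,
restriction systems are said to bound the depth of nulls. The second part is
sketched and the third is asserted, and we know of no later complete proof.

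{\bf A simpler proof.}
We replace the three parts by one property of constraint sets, called
{\it tameness}. Safe sets are tame, and the union of two tame sets is tame if
the edges between them all point in one direction. Being written out in full,
the proof is longer than the sketch. However, it uses no infinite sequences, no
separate argument for the bound and no outside results. It rests on three
ideas.

{\it (1)~Counting against inputs:} We allow the chase to be interrupted by
arbitrary updates that leave its own nulls alone, and we bound its length in
the number of foreign values it picks up. Such bounds can be composed.

{\it (2)~Cutting a derivation to length $k$:} A null of depth at least $k-1$
takes at least $k-1$ steps to derive. Moving steps of a minimal derivation into
the start instance leaves a chain of exactly the length that the restriction
system records.

{\it (3)~Duplicating deep steps:} Steps on nulls of small depth are few. Each
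of the other steps is executed a second time on renamed nulls. The copies can
be separated by component, while the originals supply whatever else they need.

{\bf Corrections.}
Read literally, the definitions in~\cite{msl} admit constraint sets with a
non-terminating chase, so the theorem cannot be proved for them as printed. We
make three local corrections, marked (C1)--(C3) below, and show that none can
be dropped. No further assumption is made.

{\bf Structure.}
Section~\ref{sec:prel} fixes notation. Section~\ref{sec:ind} contains the
definitions and the whole proof. Section~\ref{sec:corr} justifies the
corrections, and Section~\ref{sec:concl} concludes.

{\bf Additional remarks.}
Several of our tools are borrowed. Ranks of positions are from~\cite{fkmp},
decomposition into components from~\cite{dnr,msl}, and the depth of nulls
appears in~\cite{gn}. Counting one step per frontier assignment is the
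principle of Marnette's Skolem chase~\cite{mar}. Hanisch and
Kr\"otzsch~\cite{hk} count nulls in terms of the inputs of a component, for a
different graph. Renaming terms apart is used in~\cite{cdk}, and the closest
relative of idea~(3) known to us is~\cite[Lemma~5]{kiak}, where renamed copies
of facts are added to a chase to obtain chains of rule applications.

\section{Preliminaries}
\label{sec:prel}

{\bf Databases.}
We fix a finite schema. A {\it value} is a constant or a labeled null, and an
{\it instance} $I$ is a finite set of atoms over values; $dom(I)$ is the set of
its values. The $i$-th argument place of a relation $R$ is the {\it position}
$R^i$. A {\it homomorphism} maps values to values, fixes constants and
preserves atoms. All polynomials have non-negative integer coefficients.

\medskip\noindent{\bf Constraints.}
A constraint is a tuple generating dependency (TGD)
$\phi(\overline{x})\rightarrow\exists\overline{y}\,\psi(\overline{x},\overline{y})$
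or an equality generating dependency (EGD)
$\phi(\overline{x})\rightarrow x_i=x_j$. Here $\phi$ and $\psi$ are
conjunctions of relational atoms that may contain constants, $\overline{x}$
lists the variables of the {\it body} $\phi$, and the body of a TGD may be
empty. The right-hand side is the {\it head}. Constraint sets are finite. We
write $\alpha(\overline{a})$ for $\alpha$ with the values $\overline{a}$
substituted for $\overline{x}$. The variables of $\overline{x}$ that occur in
the head are the {\it frontier variables}, and their values form the
{\it frontier} of $\alpha(\overline{a})$.

\medskip\noindent{\bf Updates.}
An {\it update} either inserts finitely many atoms, or replaces a null $m$
everywhere by a different value $v$. It {\it mentions} the values of the
inserted atoms in the first case, and $m$ and $v$ in the second.

\medskip\noindent{\bf Chase.}
A {\it step} consists of some $\alpha(\overline{a})$ and an update. For a TGD,
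the update inserts the head, with distinct fresh nulls for $\overline{y}$; the
step {\it creates} these nulls. For an EGD, it replaces one of the two equated
values by the other. The replaced value must be a null, and if both are nulls,
either direction is allowed. A step is {\it enabled} in $I$ if $I$ contains the
body of $\alpha(\overline{a})$; these are the oblivious steps of~\cite{msl}. It
is {\it standard} in $I$ if $I\not\models\alpha(\overline{a})$. A {\it chase
sequence} performs standard steps in any order. It stops with failure if it
attempts to equate two distinct constants.

\section{Data-independent Termination}
\label{sec:ind}

We first introduce tameness and establish it for safe sets. We then study
restriction systems and use them to carry tameness up to the $T$-hierarchy.

\subsection{Runs}

From the point of view of one component, the other constraints merely perform
updates. The next definition makes room for them.

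\begin{definition}\em
A {\it sequence} over a constraint set $\Gamma$ consists of a start instance
$I$ and a finite list $S$, whose entries are steps for constraints of $\Gamma$
and bare updates, called {\it external}. We require:
\begin{description}
\item[(N1)] A null created by a step occurs neither in $I$, nor in an earlier
entry, nor in any external update.
\item[(N2)] A null that has been replaced occurs in no later entry.
\end{description}
For a sublist $X$ of $S$, not necessarily contiguous, $IX$ is the result of
performing the updates of $X$ on $I$, whether or not the steps are enabled. We
call $X$ {\it executable} if each of its steps is enabled when its turn comes.
The sequence is a {\it run} if each step of $S$ is standard when its turn
comes.\eop
\end{definition}

\begin{definition}\em
A value that no step of the sequence creates has {\it depth} $0$. A null
created by a step has depth $d+1$, where $d$ is the largest depth in the
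frontier of that step ($d=0$ if it is empty). An {\it input} is a value of
depth $0$ in the frontier of some step. We call $\Gamma$ {\it tame} if, for
some polynomial $q$, every run over $\Gamma$ with $p$ inputs has at most $q(p)$
steps. External updates are not counted.\eop
\end{definition}

A run is {\it normal} if no step replaces a null $m$ by a value $v$ of larger
depth. It suffices to bound normal runs. Indeed, such a $v$ is a created null,
so we can replace $v$ by $m$ instead and write $m$ for $v$ from then on. By
(N1) and (N2), later external updates mention neither value, so later instances
are only renamed. Doing this from left to right gives a normal run with the
same inputs and the same number of steps.

\begin{lemma}\label{lem:sub}\em
Let $X\subseteq Y$ be sublists of a sequence.
\begin{itemize}
\item[(a)] Some homomorphism from $IX$ to $IY$ fixes all values not replaced
in $Y$.
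\item[(b)] If $X$ is executable, it contains the creator of every created null
that occurs in $X$ or in $IX$. In particular, these nulls keep their depth
in $X$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
(a) Let $h_X$ be the composition of the replacements in $X$, and $A_X$ the set
of atoms inserted by $X$. By (N2) we have $IX=h_X(I\cup A_X)$, and
$h_Y(m)=h_Y(v)$ whenever $Y$ replaces $m$ by $v$. Hence $h_Y\circ h_X=h_Y$ and
$h_Y(IX)=h_Y(I\cup A_X)\subseteq IY$.
(b) By (N1), the first entry of $X$ in which the null occurs is a step. Its
body cannot contain the null yet, so it creates it.\eop

By (a), values not replaced in $Y$ keep their atoms, their positions and the
heads they satisfy when we pass from $IX$ to $IY$. By (N2), this applies to all
values that occur in $IY$ or in an entry after the end of $Y$.

\begin{lemma}\label{lem:count}\em
For all $\Gamma$ and $d\geq0$ there is a polynomial $q_d$ with the following
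property. A run over $\Gamma$ with $p$ inputs has at most $q_d(p)$ frontier
values of depth $\leq d$, and at most $q_d(p)$ steps whose frontier values all
have depth $\leq d$.
\end{lemma}

\noindent{\bf Proof.}
No two steps agree on the constraint and on all frontier variables. For an EGD
this is (N2). For a TGD, the head would already be satisfied at the second
step, by Lemma~\ref{lem:sub}(a). Let $c$ bound the number of variables in a
constraint. If $r$ frontier values have depth $\leq d$, then at most
$|\Gamma|(r+1)^c$ steps have their frontier among them. These steps create all
nulls of depth $d+1$, at most $c$ each. Since $r=p$ for $d=0$, the claim
follows by induction on $d$.\eop

\subsection{Safety}

\begin{definition}\em (see \cite{cgk,msl})
The {\it affected} positions of $\Gamma$ form the least set that contains, for
each TGD in $\Gamma$, the positions of its existential variables and the head
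positions of each frontier variable whose body positions are all affected. The
{\it propagation graph} has the affected positions as vertices. For each TGD
and each frontier variable $x$ whose body positions are all affected, it has
edges from every body position of $x$ to every head position of $x$, and
{\it special} edges from every body position of $x$ to every position of an
existential variable of the TGD. We call $\Gamma$ {\it safe} if no cycle
contains a special edge.\eop
\end{definition}

\begin{lemma}\label{lem:safe}\em
Every safe set of TGDs and EGDs is tame.
\end{lemma}

\noindent{\bf Proof.}
The {\it rank} of an affected position is the largest number of special edges
on a path ending in it. It is finite by safety. Throughout a normal run, a null
of depth $d\geq1$ occurs only in affected positions of rank $\geq d-1$. Indeed,
a TGD step copies such a null along edges. It creates nulls in affected
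positions, and if they have depth $d+1\geq2$, special edges lead there from the
positions of a frontier null of depth $d$. An EGD step gives a value only the
positions of a null that is at least as deep. External updates do not move
created nulls. So depths are bounded in terms of $\Gamma$, and
Lemma~\ref{lem:count} applies.\eop

\subsection{Restriction Systems}

Fix $k\geq2$. The next two definitions are those of~\cite{msl}, except in the
three marked places, to which we return in Section~\ref{sec:corr}.

\begin{definition}\label{def:prec}\em (see \cite{msl})
Let $P$ be a set of positions. We write $\prec_{k,P}(\alpha_1,\dots,\alpha_k)$
if there are a tuple $\overline{b}$ and an executable sequence $(I,S)$,
consisting just of steps for $\alpha_1,\dots,\alpha_{k-1}$ in this order, such
that
\begin{itemize}
\item $I\models\alpha_k(\overline{b})$ and
$IS\not\models\alpha_k(\overline{b})$,
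\item some null in the frontier of $\alpha_k(\overline{b})$ has no occurrence
in $I$ outside $P$, and
\item {\bf (C1)} whenever $X$ arises from $S$ by omitting one step and is
executable, $IX\models\alpha_k(\overline{b})$.\eop
\end{itemize}
\end{definition}

\begin{definition}\label{def:rs}\em (see \cite{msl})
For a TGD $\alpha$, let $\affcl(\alpha,P)$ be the set of head positions that
hold an existential variable or {\bf (C2)} some frontier variable whose body
positions all lie in $P$. A {\it $k$-restriction system} for $\Gamma$ consists
of a set of edges $E\subseteq\Gamma\times\Gamma$ and a set of positions $f$
such that
\begin{itemize}
\item for $\alpha_1,\dots,\alpha_k\in\Gamma$ with
$\prec_{k,f}(\alpha_1,\dots,\alpha_k)$, all pairs $(\alpha_i,\alpha_{i+1})$ are
in $E$, and
\item {\bf (C3)} $\affcl(\alpha,f)\subseteq f$ for every TGD $\alpha$ that is
an endpoint of an edge.
\end{itemize}
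The {\it minimal} system is the least one in which $f$ contains all positions
that occur in no body of $\Gamma$.\footnote{In~\cite{msl} these positions are
disregarded, both in $f$ and in the condition on the null. Putting them into
$f$ has the same effect.}\eop
\end{definition}

Restricting the edges to a subset of $\Gamma$ gives a $k$-restriction system
for that subset. For the rest of this subsection, let $(E,f)$ be any
$k$-restriction system for $\Gamma$. For a step $s$ we write $s\leadsto\beta$
if a non-empty path leads from the constraint of $s$ to $\beta$. The next lemma
is the only place in the proof where Definition~\ref{def:prec} is unfolded.

\begin{lemma}\label{lem:path}\em
Let $(I,S)$ be an executable sequence over $\Gamma$ with
$IS\not\models\beta(\overline{b})$, where $\beta\in\Gamma$. Let $B$ be the body
of $\beta(\overline{b})$ and $n$ a null of depth $\geq k-1$ in its frontier.
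\begin{itemize}
\item[(a)] If $s$ creates $n$ and no later update mentions a null created by
$s$, then $s\leadsto\beta$.
\item[(b)] Suppose that $n$ occurs in $IS$ only in positions from $f$. If $W$
is a set of steps such that $S\setminus W$ is executable and
$B\not\subseteq I(S\setminus W)$, then $s\leadsto\beta$ for some $s\in W$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.}
We first arrange that
\begin{itemize}
\item[$(*)$] $B\not\subseteq IX$ for every sublist $X$ that omits $s$, and no
update after $s$ mentions a null created by $s$.
\end{itemize}
In case (a) this holds because only the update of $s$ mentions $n$. In case
(b), put the steps of $W$ back into $S\setminus W$, earliest first, until the
result contains $B$. Let $s$ be the last step put back. The list obtained
agrees with $S$ up to $s$, and its later entries belong to the executable list
$S\setminus W$. By Lemma~\ref{lem:sub}, it is executable, satisfies $(*)$, and
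inherits the assumptions on $\beta(\overline{b})$ and $n$. We take it as the
new $S$.

Next we describe how to shorten a sequence. Let $S=XuY$, where $u\neq s$ and
the update of $u$ mentions no null created in $X$. To {\it absorb} $u$ is to
pass to the start instance $Iu$ and the list $X'Y$. Here $X'=X$ if $u$ inserts
atoms; otherwise $X'$ is $X$ with the replacement of $u$ carried out in all
entries. By (N2), the update of $u$ mentions no null replaced in $X$ either. So
we again have a sequence, and
\[ (Iu)Z'=IZu \qquad\mbox{for every sublist $Z$ of $X$.} \]
Hence absorption preserves the result, executability and $(*)$.

Absorb all external updates, which (N1) permits and which changes no depth.
Then pass to an inclusion-minimal executable sublist whose result contains $B$.
It contains $s$ by $(*)$. By Lemma~\ref{lem:sub}(b) it contains the creator of
$n$, the creator of a null whose depth is one less, and so on, hence at least
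$k-1$ steps. As long as it has more, absorb the first step $u$ other than $s$.
This is allowed by $(*)$, because $X$ is empty or consists of $s$. It also
preserves minimality: a proper executable sublist of the new list that yields
$B$ would contain $s$ by $(*)$, and restoring $u$ would give such a sublist of
the old list.

We end with exactly $k-1$ steps, $s$ among them. Their result violates
$\beta(\overline{b})$ by Lemma~\ref{lem:sub}(a). No proper executable sublist,
in particular not the empty one, yields $B$. In case (a), $n$ does not occur in
the start instance. In case (b), it occurs there only in positions from $f$, by
Lemma~\ref{lem:sub}(a). So $\prec_{k,f}$ holds for the constraints of these
steps followed by $\beta$, and $s\leadsto\beta$.\eop

We can now show that $f$ covers the positions of all deep nulls that matter.

\begin{lemma}\label{lem:pos}\em
Let $t$ be a step of a normal run over $\Gamma$ with a null $n$ of depth
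$\geq k-1$ in its frontier. Then the constraint of $t$ has an incoming edge,
and just before $t$ the null $n$ occurs only in positions from $f$.
\end{lemma}

\noindent{\bf Proof.}
Call a null {\it tracked} if it has depth $\geq k-1$ and lies in the frontier
of some step of the run. If $s$ creates a tracked null, its constraint has an
outgoing edge. To see this, note that the nulls created by $s$ have equal
depth, take the first step with one of them in its frontier, and apply
Lemma~\ref{lem:path}(a) to the prefix before that step.

We show by induction along the run that tracked nulls occur only in positions
from $f$. External updates preserve this, so assume that it holds before a step
$t$. If $t$ has a tracked null in its frontier, its constraint has an incoming
edge, by Lemma~\ref{lem:path}(b) for the prefix before $t$ with $W$ the set of
all its steps. Thus a TGD $\alpha$ that creates or copies a tracked null is an
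endpoint of an edge, and it writes the null into
$\affcl(\alpha,f)\subseteq f$. If an EGD step replaces $m$ by a tracked null,
then $m$ is tracked by normality, so the new positions lie in $f$ as well.\eop

\subsection{The T-Hierarchy}

\begin{definition}\label{def:t}\em (see \cite{msl})
Let $C_1,\dots,C_m$ be those strongly connected components of the minimal
$k$-restriction system of $\Gamma$ that contain a cycle, possibly a loop. If
$\Gamma$ is one of them, let $\prt(\Gamma,k):=\{\Gamma\}$. Otherwise let
$\prt(\Gamma,k):=\bigcup_i\prt(C_i,k)$. A set $\Sigma$ belongs to $T[k]$ if,
for some $k'$ with $2\leq k'\leq k$, all members of $\prt(\Sigma,k')$ are
safe.\eop
\end{definition}

The sets in $T[2]$ are called {\it inductively restricted}. The following is
Theorem~7 of~\cite{msl}, for the corrected definitions.

\begin{theorem}\label{thm:main}\em
Let $k\geq2$, and let $\Sigma$ be a set of TGDs and EGDs in $T[k]$, as defined
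above with (C1)--(C3). There is a polynomial $Q$ such that, for every instance
$I$, every chase sequence of $I$ with $\Sigma$ has at most $Q(|dom(I)|)$ steps.
\end{theorem}

The induction step is provided by the following lemma.

\begin{lemma}\label{lem:union}\em
Let $\Gamma$ be the disjoint union of tame sets $\Gamma_1$ and $\Gamma_2$. If
some $k$-restriction system $(E,f)$ for $\Gamma$ has no edge from $\Gamma_2$ to
$\Gamma_1$, then $\Gamma$ is tame.
\end{lemma}

\noindent{\bf Proof.}
Let $(I,S)$ be a normal run over $\Gamma$ with $p$ inputs. Call a step
{\it deep} if its update mentions a null of depth $\geq k$. A deep step has a
frontier null of depth $\geq k-1$. Every null that it creates has depth
$\geq k$, and by normality so has a null that it replaces.

{\it Duplication.}
Let $\rho$ rename the nulls of depth $\geq k$ to distinct unused nulls and fix
all other values. Insert directly before each deep step $t$ its {\it twin}
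$\rho(t)$, and call the new list $S^*$. If an entry of $S$ takes $J$ to $J'$,
then in $S^*$ this entry, together with its twin if it has one, takes
\[ J\cup\rho(J)\quad\mbox{to}\quad J'\cup\rho(J'). \]
Indeed, a deep step acts on the first half and its twin on the second, while
any other update mentions only values fixed by $\rho$. As $\rho(I)=I$, it
follows that $(I,S^*)$ is an executable sequence over $\Gamma$, in which
$\rho(n)$ and $n$ have equal depth. Undoing the renaming maps $J\cup\rho(J)$
homomorphically to $J$. Therefore every twin is standard and, by
Lemma~\ref{lem:pos}, has a frontier null of depth $\geq k-1$ that occurs only
in positions from $f$ at that moment.

{\it Separation.}
Let $W_i$ be the set of twins with a constraint from $\Gamma_i$. We claim that
$S^*\setminus W_2$ is executable. Otherwise consider its first step that is not
enabled. Since $S$ is an executable sublist, this step is not in $S$, by
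Lemma~\ref{lem:sub}(a). So it is in $W_1$. Apply Lemma~\ref{lem:path}(b) to the
prefix of $S^*$ before it, with $W$ the members of $W_2$ in this prefix. We
obtain a path from $\Gamma_2$ to $\Gamma_1$, a contradiction.

{\it Counting.}
Let $Q_i$ witness the tameness of $\Gamma_i$, and let $r:=q_{k-1}(p)$ and $c$
be as in Lemma~\ref{lem:count} and its proof. In $S^*\setminus W_2$, regard all
entries outside $W_1$ as external updates. They mention no renamed null, and
the steps of $W_1$ remain standard by Lemma~\ref{lem:sub}(a). So this is a run
over $\Gamma_1$. By Lemma~\ref{lem:sub}(b), its inputs are frontier values of
$S$ of depth $<k$. Hence $|W_1|\leq Q_1(r)$.

In $S^*$, regard all entries outside $W_2$ as external updates. They mention no
null created by $W_2$, by the claim and Lemma~\ref{lem:sub}(b). So this is a
run over $\Gamma_2$. Its inputs are frontier values of $S$ of depth $<k$ or
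nulls created by $W_1$. Hence $|W_2|\leq Q_2(r+c\,|W_1|)$.

At most $r$ steps of $S$ are not deep, and every deep step has its own twin.
Thus $S$ has at most $r+Q_1(r)+Q_2(r+c\,Q_1(r))$ steps.\eop

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
We may assume $k'=k$ in Definition~\ref{def:t}. We show by induction on
$|\Gamma|$ that $\Gamma$ is tame if all members of $\prt(\Gamma,k)$ are safe.
If $\prt(\Gamma,k)=\{\Gamma\}$, this is Lemma~\ref{lem:safe}. Otherwise
consider the strongly connected components of the minimal system $(E,f)$. Those
with a cycle are proper subsets of $\Gamma$ and tame by induction. Any other
component is a singleton with the $k$-restriction system $(\emptyset,f)$. By
Lemma~\ref{lem:pos}, its normal runs have no frontier null of depth $\geq k-1$,
so it is tame by Lemma~\ref{lem:count}. Adding the components one by one in
topological order, we conclude from Lemma~\ref{lem:union} that $\Gamma$ is
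tame.

In particular, $\Sigma$ is tame. Every finite prefix of a chase sequence is a
run, and its inputs lie in $dom(I)$ or are constants of $\Sigma$. The bound
follows.\eop

\section{Necessity of the Corrections}
\label{sec:corr}

Each example below restores the wording of~\cite{msl} in one place and keeps
the other two corrections. It exhibits a member of the resulting hierarchy with
an infinite chase sequence.

\begin{example}\em
In place of (C1), the printed definition asks that each list $X$ with one step
omitted {\it is} executable and satisfies $IX\models\alpha_k(\overline{b})$.
Let $k=3$ and $\alpha:=R(x,y)\rightarrow\exists z\,R(y,z)$. If $Is_1s_2$
violates $\alpha(\overline{b})$, then the single body atom lies in $Is_1$ or in
$Is_2$, and that subinstance violates $\alpha(\overline{b})$ too. So there are
no edges, and $\{\alpha\}$ would be in $T[3]$. Yet the chase of $\{R(a,b)\}$ is
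infinite.\eop
\end{example}

Reading (C1) appears to be the intended one, since the example in~\cite{msl}
that separates the levels uses chains in which each step consumes the atom
produced by its predecessor.

\begin{example}\em
In place of (C2), the printed definition asks that {\it every} universally
quantified variable in the position has its body positions in $P$. Let $k=2$
and
\begin{align*}
\alpha_1&:=A(x)\rightarrow\exists y\,R(x,y),\\
\alpha_2&:=R(x,y),K(u)\rightarrow C(y),C(u),\\
\alpha_3&:=C(y)\rightarrow A(y).
\end{align*}
Then $E=\{(\alpha_1,\alpha_2),(\alpha_2,\alpha_3)\}$ and $f=\{R^2\}$ would form
a restriction system. The variable $u$ keeps $C^1$ out of $f$, and the only
other candidate edge, $(\alpha_3,\alpha_1)$, needs its null in position $C^1$
of the start instance. As there is no cycle, the set would be in $T[2]$. Yet
the three constraints fire in turn forever on $\{A(a),K(a)\}$.\eop
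\end{example}

Reading (C2) agrees with the definition of affected positions.

\begin{example}\em
In place of (C3), the printed definitions close $f$ only for edges that
{\it start} at a TGD. They do so at both endpoints for $2$-restriction systems,
and at the source for general $k$. Let $k=2$ and let $\Sigma$ consist of
\begin{align*}
\alpha_1&:=B(x),C(x)\rightarrow\exists y,z\,R(x,y,z), &
\alpha_3&:=R(x,y,y)\rightarrow B(y),\\
\alpha_2&:=R(x,y,z)\rightarrow y=z, &
\alpha_4&:=R(x,y,y)\rightarrow C(y).
\end{align*}
Under either wording, $E=\{(\alpha_1,\alpha_2)\}\cup(\{\alpha_2\}\times\Sigma)$
and $f=\{R^2,R^3\}$ would form a restriction system. An atom produced by
$\alpha_1$ holds two distinct fresh nulls, so it matches only the body of
$\alpha_2$. An edge from $\alpha_3$ or $\alpha_4$ could only lead to
$\alpha_1$, and it needs its null in position $C^1$ or $B^1$ of the start
instance. Hence all cycles lie in $\{\alpha_1,\alpha_2\}$, whose subsets are
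safe, and $\Sigma$ would be in $T[2]$. Yet $\alpha_1,\dots,\alpha_4$ fire in
turn forever on $\{B(a),C(a)\}$.\eop
\end{example}

\section{Conclusions}
\label{sec:concl}

For the $T$-hierarchy with corrections (C1)--(C3), we derived the polynomial
bound on the chase from two facts: safe sets are tame, and tameness passes from
the components of a restriction system to their union. Safety enters only
through Lemma~\ref{lem:safe}, so any other class of tame sets can take its
place in Definition~\ref{def:t}. We have not tried to optimize the degree of
the polynomial, and we leave open how it must depend on $k$ and on the number
of components.

\begin{thebibliography}{11}

\bibitem{bv}
C.~Beeri and M.~Y. Vardi.
A proof procedure for data dependencies.
{\it J. ACM}, 31(4):718--741, 1984.

\bibitem{cgk}
A.~Cal\`{\i}, G.~Gottlob, and M.~Kifer.
Taming the infinite chase: Query answering under expressive relational
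constraints.
In {\it KR}, 2008.

\bibitem{cdk}
D.~Carral, I.~Dragoste, and M.~Kr\"otzsch.
Restricted chase (non)termination for existential rules with disjunctions.
In {\it IJCAI}, 2017.

\bibitem{dnr}
A.~Deutsch, A.~Nash, and J.~Remmel.
The chase revisited.
In {\it PODS}, pages 149--158, 2008.

\bibitem{fkmp}
R.~Fagin, P.~G. Kolaitis, R.~J. Miller, and L.~Popa.
Data exchange: Semantics and query answering.
{\it Theor. Comput. Sci.}, 336(1):89--124, 2005.

\bibitem{gn}
G.~Gottlob and A.~Nash.
Efficient core computation in data exchange.
{\it J. ACM}, 55(2), 2008.

\bibitem{go}
G.~Grahne and A.~Onet.
The data-exchange chase under the microscope.
arXiv:1407.2279, 2014.

\bibitem{hk}
P.~Hanisch and M.~Kr\"otzsch.
Chase termination beyond polynomial time.
arXiv:2403.16712, 2024.

\bibitem{kiak}
N.~K\"uchenmeister, A.~Ivliev, D.~Arndt, and M.~Kr\"otzsch.
Stratified negation in RDF rules: A correct approach (extended version).
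arXiv:2607.28778, 2026.

\bibitem{mar}
B.~Marnette.
Generalized schema-mappings: From termination to tractability.
In {\it PODS}, 2009.

\bibitem{msl}
M.~Meier, M.~Schmidt, and G.~Lausen.
On chase termination beyond stratification [Technical report and erratum].
arXiv:0906.4228, 2009.

\end{thebibliography}

\end{document}
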